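# CROSS-SUPPORT CALIBRATION WITHOUT SCORE MIXING: MINIMAX FALSE-POSITIVE PARITY FOR ARBITRARILY DEPENDENT SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anomaly detector may score normal observations higher when its reference data support them weakly. A recent finite-sample bound on the resulting false-positive disparity assumes independent calibration scores, fixed support bins, a pure location shift, and a lower bound on the score density. We remove all four assumptions. Our method, Cross-Support Envelope Calibration (CSEC), combines quantile envelopes over nested, data-dependent bins and is refitted on a sliding window of $n$ observations. The support difficulties must be exogenous and weakly dependent, but the support-free scores need not be mixing, ergodic, or stationary. For independent difficulties, an $L$-Lipschitz support effect, and score densities bounded by $\bar f$, the expected worst-case disparity, averaged over time, is $\mathcal O((\bar fL\log n/n)^{1/3})$. This matches a lower bound for independent Gaussian scores, including the logarithm, so arbitrary score dependence costs only a constant factor. CSEC adapts to $L$, $\bar f$, and the Hölder exponent of the support effect. We also show that refitting is necessary.

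## 1 INTRODUCTION

Time-series anomaly detectors usually apply one threshold to observations from many normal operating regimes. Anonymous (2026) observed that weakly supported regimes receive higher raw scores and therefore more false alarms. Their Cross-Support Normality Calibration (CSNC) bins observations by a *support difficulty* $H$ and aligns the bin medians of the score $S$. Sensor scores, however, drift, switch regimes, and have long memory. How much false-positive parity can calibration guarantee when past scores say little about the distribution of future ones?

The existing guarantee concerns independent scores. Let $S=Z+\Delta(H)$, where $Z$ is independent of $H$ with density at most $\bar f$, and $\Delta$ is $L$-Lipschitz. Fix at most $B$ bins of widths $w_b$, containing $n_b$ independent scores each, and put $\epsilon=\sqrt{\log(2B/\alpha)/(2\min_b n_b)}$. Suppose each bin's score density is at least $\underline f$ within distance $\epsilon/\underline f$ of its median. Theorem 1 of Anonymous (2026) shows that, with probability at least $1-\alpha$, the false-positive rates (FPRs) of CSNC on an independent test point satisfy

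$$
|\mathrm{FPR}(\tau\mid h)-\mathrm{FPR}(\tau\mid h')|\le \bar fL(w_b+w_{b'})+2(\bar f/\underline f)\,\epsilon \tag{1}
$$

for all thresholds $\tau$ and all $h,h'$ in bins $b,b'$. That paper leaves temporal dependence and adaptive partitions open.

Conditional-coverage theory offers one route to these questions: control the FPR level at every $h$, and parity follows. Recent bounds of this kind assume independent data (Conrad et al., 2026) or stationary mixing data (He & Yang, 2026). Some such restriction is unavoidable on this route. If $Z_t$ is one random value repeated forever, the FPR given the calibration data is zero or one.

We show that parity needs no such restriction on the scores. Once enough past scores have fallen in a short interval, they reveal how to calibrate within it. Each interval can therefore produce only a limited number of wrong decisions, whatever the order in which scores arrive. Intervals far from the threshold tolerate coarse bins, which need fewer observations. Using all bin widths together makes the error counts a geometric series, whose sum is the rate for independent data.

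We make three contributions:

- **Envelope calibration.** We give an explicit calibrator that preserves within-bin rankings and needs no choice of bin count. In the location model it is a constant shift per bin.
- **Parity without score mixing.** We prove a finite-sample bound for data-dependent bins, nonlinear score distortions, and arbitrary score dynamics, with no lower bound on the score density (Theorems 1 and 2).
- **Matching limits.** The resulting rate is minimax optimal, and calibrators that are not refitted cannot attain it (Theorem 3).

## 2 PROBLEM FORMULATION

### 2.1 Support-Dependent Score Distortion

Let $n\ge2$, and let $(S_t,H_t)\in\mathbb R\times[0,1]$, $1\le t\le 3n$, be the raw scores and support difficulties of normal observations. The *support-free score* $Z_t=\varphi(S_t,H_t)$ is the score that observation $t$ would receive at difficulty $0$. The map $\varphi$ is unknown. For an interval $J\subseteq[0,1]$, define

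$$\operatorname{osc}(J)=\sup_{s\in\mathbb R}\ \sup_{h,h'\in J}|\varphi(s,h)-\varphi(s,h')|.$$

**Assumption 1** (Monotone distortion). The map $\varphi$ is continuous, $\varphi(s,0)=s$, and $\operatorname{osc}([0,1])<\infty$. For a known $\Lambda\ge1$, all $h$, and all $s<s'$,

$$\Lambda^{-1}(s'-s)\le\varphi(s',h)-\varphi(s,h)\le\Lambda(s'-s).$$

The location model is the case $\Lambda=1$, with $\varphi(s,h)=s-\Delta(h)+\Delta(0)$. Larger values let support change the spread and shape of the scores. We write $g(\cdot,h)$ for the inverse of $\varphi(\cdot,h)$.

### 2.2 Temporal Dependence

We use a sequential form of the condition $Z\perp H$. Let $(Z_t,H_t)$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$ on a complete probability space, with $\mathcal F_t=\mathcal F_0$ for $t<0$.

**Assumption 2** (Exogenous support). There are an integer $1\le m\le n$, a number $\beta\ge0$, and a law $P_H$ such that, with $\mathcal A_t=\mathcal F_{t-m}\vee\sigma(Z_t)$,

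$$d_t:=\sup_A|\Pr(H_t\in A\mid\mathcal A_t)-P_H(A)|\quad\text{satisfies}\quad \mathbb E d_t\le\beta\quad\text{for all }t.$$

The stream has *no feedback* if the filtration can be chosen so that all $Z_t$ are $\mathcal F_0$-measurable. Assumption 2 covers the following cases.

1. The pairs are i.i.d. with $Z_t\perp H_t$. Then $m=1$, $\beta=0$, and there is no feedback.
2. The process $(Z_t)$ is **arbitrary**, and $(H_t)$ is stationary and independent of it. Then $\beta$ is the absolute-regularity coefficient of $(H_t)$ alone at lag $m$, and there is no feedback.
3. The pairs are stationary with $Z_t\perp H_t$. By the triangle inequality, $\beta$ can be taken as twice their absolute-regularity coefficient at lag $m$.
4. Each $Z_t$ depends arbitrarily on the whole past, and $H_t$ is then drawn afresh from $P_H$. Then $m=1$ and $\beta=0$.

### 2.3 Cross-Support Disparity

At a test time $t\in\mathcal T=\{2n+1,\dots,3n\}$, a calibrator $\widehat\varphi_t(s,h)$ is fitted to the data $\mathcal D_t$ observed in the window $W_t=\{t-m-n+1,\dots,t-m\}$. An alarm is raised when $\widehat\varphi_t(S_t,H_t)>\tau$. Define

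$$
\mathrm{FPR}_t(\tau\mid h)=\Pr\big(\widehat\varphi_t(g(Z_t,h),h)>\tau\mid\mathcal D_t\big),\qquad
D_t(\tau)=\sup_{h,h'}|\mathrm{FPR}_t(\tau\mid h)-\mathrm{FPR}_t(\tau\mid h')|.
$$

When $\beta=0$, the first quantity is the alarm probability given $H_t=h$ and the calibration data, as in Eq. 1. In general, the law of $(H_t,Z_t,\mathcal D_t)$ is within $\beta$ in total variation of a law for which this holds.

A constant score would achieve parity trivially. We therefore consider *anchored monotone* calibrators, which are nondecreasing in $s$ and satisfy $\widehat\varphi_t(s,0)=s$. Our upper bounds control disagreement with the oracle that knows $\varphi$. Let

$$
\mathcal E_t(\tau)=\big\{z:\ \mathbb I[\widehat\varphi_t(g(z,h),h)>\tau]\ne\mathbb I[z>\tau]\ \text{ for some }h\in[0,1]\big\}.
$$

Outside this set, every difficulty leads to the oracle's decision. Hence

$$D_t(\tau)\le\Pr(Z_t\in\mathcal E_t(\tau)\mid\mathcal D_t).\tag{2}$$

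We identify a law with its distribution function $F$ and use the quantiles $q_F(u)=\inf\{x:F(x)\ge u\}$. The unobserved empirical law of $(Z_i)_{i\in W_t}$ is denoted by $G_t$.

## 3 METHOD

### 3.1 Framework Overview

CSEC has three steps: (i) form nested quantile bins of support difficulty; (ii) compare each bin with the best-supported bin to obtain upper and lower envelopes for $\varphi$; and (iii) relax the envelopes until they are compatible. Besides the window, its inputs are $\Lambda$ and a confidence parameter $v$ of order $m\log n$. We describe one fit and omit $t$.

### 3.2 Nested Support Bins and Quantile Envelopes

Let $H_{(1)}\le\dots\le H_{(n)}$ be the difficulties in the window. For a power of two $B\le n$, set $y_0=0$, $y_B=1$, and $y_b=H_{(\lceil bn/B\rceil)}$ for $0<b<B$. Each closed bin $J_{B,b}=[y_{b-1},y_b]$ contains at least $n/B$ observations, and its interior contains at most $n/B$, even with ties. Let $\widehat q_{B,b}$ be the empirical quantile function of the raw scores with $H_i\in J_{B,b}$. A query $h$ is assigned to the first bin containing it.

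Put $\eta_B=6\sqrt{Bv/n}$, and let $\mathcal B$ consist of $1$ and the powers of two with $\eta_B<1/6$. With $k(x)=\max\{\Lambda x,x/\Lambda\}$, Assumption 1 gives

$$\varphi(s,h)-\varphi(s',h)\le k(s-s')\qquad\text{for all }s,s',h.\tag{3}$$

For $B\in\mathcal B\setminus\{1\}$ and $h$ assigned to bin $b$, define

$$
\begin{aligned}
U_B(s,h)&=\min_{3\eta_B<u<1-3\eta_B}\big\{\widehat q_{B,1}(u+2\eta_B)+k(s-\widehat q_{B,b}(u))\big\},\\
V_B(s,h)&=\max_{3\eta_B<u<1-3\eta_B}\big\{\widehat q_{B,1}(u-2\eta_B)-k(\widehat q_{B,b}(u)-s)\big\}.
\end{aligned}\tag{4}
$$

Set $U_1(s,h)=V_1(s,h)=s$. The construction extends a two-sample quantile band (Doksum & Sievers, 1976) to all scores by the formula of McShane (1934).

### 3.3 Cross-Support Envelope Calibration

Coarse bins give narrow but biased envelopes. In the spirit of Goldenshluger & Lepski (2011), we estimate the bias from conflicts among envelopes at the same or finer resolution:

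$$
\widehat a_B(h)=\max_{\substack{B',B''\in\mathcal B\\ B',B''\ge B}}\ \sup_s\,[V_{B'}(s,h)-U_{B''}(s,h)]_+,\qquad
\widehat\varphi(s,h)=\min_{B\in\mathcal B}\{U_B(s,h)+\widehat a_B(h)\}.\tag{5}
$$

On the first bin of the finest partition in $\mathcal B$, we instead set $\widehat\varphi(s,h)=s$.

The envelopes are piecewise linear, and their slopes at $\pm\infty$ make each supremum finite. The calibrator is anchored, strictly increasing in $s$, and depends on $h$ only through its finest bin. For $\Lambda=1$ it adds a constant in each such bin, so it preserves within-bin score differences as CSNC does.

### 3.4 Theoretical Properties and Complexity

We first treat the setting of Eq. 1 and then state the general results. Proofs appear in Appendix A.

**Fixed bins and independent scores.** Median alignment does need a density lower bound. Let $\Delta=0$, let $Z$ be uniform on $[0,1]\cup[2,3]$, and take two bins with odd sample sizes. With probability $1/2$, the two medians lie in different components. CSNC then creates a disparity of at least $1/2$ at some threshold, however large the samples are. A single upper envelope avoids this.

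**Proposition 1** (Disparity bound without a density floor). *Consider the setting of Eq. 1 without the assumption on $\underline f$, and let $\epsilon<1/4$. Give the narrowest bin the index $0$, and let $\widehat q_b$ be the empirical score quantiles in bin $b$. Add to every score in bin $b$ the constant*

$$c_b=\min_{\epsilon<u<1-3\epsilon}\{\widehat q_0(u+2\epsilon)-\widehat q_b(u)\}.$$

*With probability at least $1-\alpha$, for all $\tau$ and all $h,h'$ in bins $b,b'$,*

$$|\mathrm{FPR}(\tau\mid h)-\mathrm{FPR}(\tau\mid h')|\le\bar fL(w_b+w_{b'}+w_0)+4\epsilon.$$

This bound is never more than twice Eq. 1, and it is free of the ratio $\bar f/\underline f$, which can be arbitrarily large.

**Adaptive bins and dependent scores.** Let $\mathcal X$ be any collection of at most $M$ real $\mathcal F_0$-measurable variables, and put $\delta=\max_{t\le3n}\operatorname{dist}(Z_t,\mathcal X)$. Without feedback, we take $\mathcal X=\{Z_1,\dots,Z_{3n}\}$, so that $M=3n$ and $\delta=0$. With feedback, we take a fine grid. The set $\mathcal X$ is used only in the analysis. The approximation error with $B$ bins is

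$$a_B=2\delta+\max_{t\in\mathcal T}\max_b\operatorname{osc}(J_{B,b}),$$

where the bins are those built from $W_t$.

**Theorem 1** (Finite-sample bound under arbitrary score dependence). *Suppose Assumptions 1 and 2 hold. Let $0<\alpha<1$, and run CSEC with $v\ge m\log(4n^3M/\alpha)$. With probability at least $1-\alpha-3n\beta$, the following hold simultaneously for every threshold $\tau$ and every $B\in\{1,2,4,\dots\}$ with $B\le n$.*

*(a) Along the observed stream,*

$$
\frac{\#\{t\in\mathcal T:Z_t\in\mathcal E_t(\tau)\}}{n}\le\frac{\#\{t\in\mathcal T:|Z_t-\tau|\le12\Lambda^2a_B\}}{n}+760\Lambda^2(\sqrt B-1)\sqrt{\frac vn}.\tag{6}
$$

*(b) For every $t\in\mathcal T$ and every law $F$ with density at most $\bar f$,*

$$F(\mathcal E_t(\tau))\le12\bar fa_B+72\sqrt{Bv/n}+4\|G_t-F\|_\infty.\tag{7}$$

Part (b) bounds the disparity for an independent test point whose support-free score has law $F$. It has the form of Eq. 1, holds for the best bin count in hindsight, and does not involve $\Lambda$. Its last term measures how well the window represents $F$. Part (a) is the main result: for the stream's own test points, no such term is needed.

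**Convergence rate.** To optimize over $B$, we add conditions on marginal laws and on $\varphi$ only.

**Assumption 3** (Regularity). Each $Z_t$ has a density bounded by $\bar f$. For some $p\in(0,1]$, every interval $J\subseteq[0,1]$ has $P_H(J)\ge p|J|$. For some $L>0$ and $\gamma\in(0,1]$, $|\varphi(s,h)-\varphi(s,h')|\le L|h-h'|^\gamma$ for all $s,h,h'$.

**Theorem 2** (Adaptive disparity rate). *Suppose Assumptions 1–3 hold, and fix $\kappa\ge0$. Assume either that there is no feedback, or that $\Pr(\bar f|Z_t|>n^\kappa)\le n^{-2}$ for all $t$. Run CSEC with $v=m\log(12n^{\kappa+5})$, and put*

$$\psi=(\bar fL)^{\frac1{2\gamma+1}}\Big(\frac{v}{pn}\Big)^{\frac{\gamma}{2\gamma+1}}.$$

*Then, for every $\tau$,*

$$
\frac1n\sum_{t\in\mathcal T}\mathbb E D_t(\tau)\le\frac1n\sum_{t\in\mathcal T}\Pr(Z_t\in\mathcal E_t(\tau))\le900\Lambda^2\Big(\psi+\frac1n\Big)+3n\beta.\tag{8}
$$

*If the stream is stationary, the same bound holds at each $t\in\mathcal T$ without averaging. If the pairs are i.i.d. with $Z_t\perp H_t$, then for each $t\in\mathcal T$, with probability at least $1-2/n$, also $\sup_\tau D_t(\tau)\le120(\psi+\sqrt{v/n})$.*

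The method does not use $\bar f$, $L$, $\gamma$, or $p$. The supremum over difficulties is inside both the expectation and the time average, so disparities of opposite signs cannot cancel. Without feedback we may take $\kappa=0$, and no moment is required. With feedback, $\kappa=3$ suffices whenever $\bar f\,\mathbb E|Z_t|\le n$.

**Complexity.** There are $\mathcal O(\log n)$ resolutions and $\mathcal O(n)$ bins in total. Each envelope has $\mathcal O(n)$ linear pieces, so Eq. 5 can be computed exactly in polynomial time. For $\Lambda=1$, each envelope is specified by one number per bin, and scoring takes one bin lookup and one addition.

## 4 LOWER BOUNDS

We now show that the rate in Theorem 2 is optimal and that refitting is needed. In both parts below, the stream is stationary, has no feedback, and satisfies Assumptions 1–3 with $\Lambda=1$ and $\beta=0$.

**Theorem 3** (Optimality and the cost of stale calibration). *Fix $\bar f,L>0$ and $p,\gamma\in(0,1]$.*

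*(a) There is a universal $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le m\le\sqrt n$. For any anchored monotone calibrators $(\widehat\varphi_t)_{t\in\mathcal T}$, some such stream has*

$$\frac1n\sum_{t\in\mathcal T}\mathbb E D_t(0)\ge c\,\psi,$$

*where $\psi$ is computed with $\kappa=0$. For $m=1$, the stream is i.i.d. with Gaussian $Z_t$.*

*(b) Suppose an anchored monotone calibrator is fitted on times $1,\dots,n$ and used at time $n+\ell$, where $1\le\ell\le n$. For some such stream with i.i.d. uniform difficulties, its expected disparity at threshold $0$ is at least*

$$\frac{\ell}{32n}\min\Big\{\frac12,\bar fL\Big\}.$$

Take $m=1$, $\beta=0$, $\gamma=1$, and fixed $\Lambda$. By Theorems 2 and 3(a), the minimax disparity has order $(\bar fL\log n/(pn))^{1/3}$ both for independent scores and for arbitrary score processes independent of the difficulties. By part (b), a calibrator left unchanged for $n$ steps can have disparity bounded away from zero.

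The stream in part (b) has long periods in which $\varphi$ cannot be estimated at all. Theorem 2 still applies to it, because scores in those periods rarely come near the threshold. Thus the theorem does not follow from a bound on the estimation error of $\varphi$.

## 5 RELATED WORK

**Conditional calibration.** The closest result is Theorem 1 of Anonymous (2026), which supplies the problem and the disparity criterion. For independent data, Min et al. (2026) and Laplante (2026) bound conditional-coverage errors. Conrad et al. (2026) obtain the rate $n^{-\gamma/(2\gamma+1)}$ for a scalar covariate, up to logarithms and without a score-density floor. The exponent is therefore known in the independent case. He & Yang (2026) treat stationary absolutely regular series, Halkiewicz (2026) treats local stationarity with weak dependence, and Zhai et al. (2026) study marginal coverage under functional dependence. These works control the error level. We control its disparity, which remains possible under Assumptions 1–3 without restricting score dynamics.

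**Online guarantees.** Online conformal methods control long-run error frequencies on arbitrary sequences, marginally (Gibbs & Candès, 2021) or within groups (Bastani et al., 2022). They need no exogeneity, but they allow errors at different times to offset each other. Eq. 6 counts every time at which some difficulty would change the decision.

**Regression with dependent noise.** Goldenshluger & Polyak (1993) showed that random inputs permit linear regression under arbitrary noise. In nonparametric regression with an independent random design, long memory affects estimation of the mean level but need not affect estimation of the shape (Efromovich, 1999; Yang, 2001; Kulik & Raimondo, 2009). We use the same cancellation when we compare bins with the realized law $G_t$. Those results concern estimation error, which is not uniformly small in our class. Our count of errors by score intervals is related to covering arguments for nearest neighbors under arbitrary sampling (Kulkarni & Posner, 1995).

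## 6 CONCLUSION

Cross-support false-positive parity does not require independent or mixing scores. When support difficulty is exogenous and weakly dependent, a sliding-window calibrator with nested quantile bins attains the minimax rate under arbitrary score dynamics. The guarantee needs no lower bound on the score density and extends beyond location shifts.

## A PROOFS

We use two published inequalities.

- **DKW inequality** (Massart, 1990). The empirical distribution function of $N$ independent draws from $F$ satisfies $\Pr(\|\widehat F-F\|_\infty>x)\le2e^{-2Nx^2}$.
- **Fano's inequality** (Cover & Thomas, 2006). If $\mathrm{KL}(P_j\|P_0)\le x$ for $j=1,\dots,K$, every test among $P_1,\dots,P_K$ has average error probability at least $1-(x+\log2)/\log K$.

We also use two elementary facts about quantiles.

**(Q1)** If $\|F-F'\|_\infty\le\eta$, then $q_F(u-\eta)\le q_{F'}(u)\le q_F(u+\eta)$ for $\eta<u<1-\eta$.

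**(Q2)** If $I=[x,y]$ has $F(I)>r\ge0$, there is $u\in(0,1-r)$ such that $q_F$ maps $[u,u+r]$ into $I$. Any $u$ with $F(x-)<u<F(y)-r$ works.

### A.1 Proof of Proposition 1

*Proof.* Let $q$ be the quantile function of $Z$. Let $\Delta_b^-$ and $\Delta_b^+$ be the infimum and supremum of $\Delta$ on bin $b$, so that $\Delta_b^+-\Delta_b^-\le Lw_b$. The population score quantiles in this bin lie between $q+\Delta_b^-$ and $q+\Delta_b^+$. By DKW, a union bound, and (Q1), with probability at least $1-\alpha$,

$$q(u-\epsilon)+\Delta_b^-\le\widehat q_b(u)\le q(u+\epsilon)+\Delta_b^+\qquad\text{for all }b\text{ and }\epsilon<u<1-\epsilon.$$

Put $\lambda=\inf_{0<u<1-4\epsilon}\{q(u+4\epsilon)-q(u)\}$. Substituting these bounds in the definition of $c_b$ gives

$$\Delta_0^--\Delta_b^+\le c_b\le\lambda+\Delta_0^+-\Delta_b^-.$$

For $h$ in bin $b$, the calibrated score is $Z+\Delta(h)+c_b$, and

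$$\Delta_0^--Lw_b\le\Delta(h)+c_b\le\Delta_0^++Lw_b+\lambda.$$

The difference of two FPRs is therefore the probability that $Z$ lies in an interval of length at most $\lambda+L(w_b+w_{b'}+w_0)$. By (Q2), every closed interval shorter than $\lambda$ has probability at most $4\epsilon$. Since $Z$ has a density, the same holds at length $\lambda$. The remaining length contributes at most $\bar fL(w_b+w_{b'}+w_0)$. □

### A.2 Balance across Support Intervals

The next lemma is the only probabilistic step in the proof of Theorem 1. It shows that every support interval sees nearly the same realized law of support-free scores.

**Lemma 1.** *Under the conditions of Theorem 1, there is an event $\Omega$ of probability at least $1-\alpha-3n\beta$ on which the following holds. For every $t\in\mathcal T$ and every interval $J\subseteq[0,1]$, the count $N=\#\{i\in W_t:H_i\in J\}$ satisfies*

$$nP_H(J)\le\tfrac32N+7v.\tag{9}$$

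*If $N\ge1$ and $\eta\ge6\sqrt{v/N}$, the empirical quantile function $q_J$ of $(Z_i: i\in W_t,\ H_i\in J)$ satisfies*

$$q_{G_t}(u-\eta)-2\delta\le q_J(u)\le q_{G_t}(u+\eta)+2\delta\qquad(\eta<u<1-\eta).\tag{10}$$

*Proof.* Note that $v\ge m\log32\ge3m$. Round $Z_i$ to the nearest element $\widetilde Z_i$ of $\mathcal X$, breaking ties by index. Then $\widetilde Z_i$ is $\mathcal A_i$-measurable. Let $\widetilde G_t$ be the empirical distribution function of $(\widetilde Z_i)_{i\in W_t}$. By Markov's inequality, $\sum_{i\le3n}d_i\le1$ with probability at least $1-3n\beta$.

**One interval.** Fix $t$, a deterministic interval $J$, and one of the variables $x\in\mathcal X$. Put

$$\mu=nP_H(J),\qquad \xi_i=\mathbb I[H_i\in J,\ \widetilde Z_i\le x],\qquad\bar\xi_i=\mathbb E[\xi_i\mid\mathcal A_i],\qquad N(J,x)=\sum_{i\in W_t}\xi_i.$$

For $|\theta|\le1$, let $Y_i=\theta(\xi_i-\bar\xi_i)-\theta^2\bar\xi_i$. Since $e^\theta-1\le\theta+\theta^2$, we have $\mathbb E[e^{Y_i}\mid\mathcal A_i]\le1$. Moreover, $Y_i$ is $\mathcal F_i$-measurable, and $\mathcal F_i\subseteq\mathcal A_{i'}$ whenever $i'\ge i+m$. Thus the product of the $e^{Y_i}$ over any residue class modulo $m$ in $W_t$ has expectation at most one. Averaging the $m$ classes by convexity, as in Hoeffding (1963), gives $\mathbb E\exp(m^{-1}\sum_{i\in W_t}Y_i)\le1$. Hence $\sum_{i\in W_t}Y_i\le v$ except with probability $e^{-v/m}$.

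Apply this with $\theta=\pm\sqrt{v/(\mu+1+v)}$. When $\sum_id_i\le1$, we have $|\sum_{i\in W_t}\bar\xi_i-\mu\widetilde G_t(x)|\le1$. The two inequalities then yield

$$|N(J,x)-\mu\widetilde G_t(x)|\le|\theta|(\mu+1)+\frac v{|\theta|}+1\le2\sqrt{v(\mu+1+v)}+1.\tag{11}$$

**All intervals.** The quantiles of $P_H$ at levels $1/n,\dots,(n-1)/n$ divide $[0,1]$ into at most $2n-1$ pieces. Each piece is either a single point or a gap of probability at most $1/n$. Fewer than $2n^2$ intervals are unions of consecutive pieces. A union bound over these intervals, the $n$ windows, the elements of $\mathcal X$, and the two signs costs at most $4n^3Me^{-v/m}\le\alpha$. Let $\Omega$ be the resulting event, intersected with $\{\sum_id_i\le1\}$.

Any interval $J$ lies between two such unions, the smaller possibly empty, whose probabilities differ by at most $2/n$. Since $v\ge3$, Eq. 11 gives, on $\Omega$ and for every $J$ and $x\in\mathcal X$,

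$$|N(J,x)-\mu\widetilde G_t(x)|\le2\sqrt{v(\mu+3+v)}+3\le\Gamma:=2\sqrt{v(\mu+2v)}+v.$$

**Normalization.** Taking $x=\max\mathcal X$ gives $|N-\mu|\le\Gamma$. It follows that $(\sqrt{\mu+2v}-\sqrt v)^2\le N+4v$, and so

$$\Gamma\le3v+2\sqrt{v(N+4v)}\le N/2+7v.$$

This proves Eq. 9. For Eq. 10, put $r=\sqrt{v/N}$. We may assume $r\le1/12$, since otherwise the range of $u$ is empty. Then

$$\Big|\frac{N(J,x)}N-\widetilde G_t(x)\Big|\le\frac{2\Gamma}N\le6r^2+4r\sqrt{1+4r^2}\le6r.$$

Both distribution functions jump only on $\mathcal X$, so this holds for all real $x$. Apply (Q1), and note that rounding moves every empirical quantile by at most $\delta$. □

### A.3 Local Accuracy of the Envelopes

The rest of the proof of Theorem 1 is deterministic on $\Omega$. Each bin at resolution $B$ is the union of two bins at resolution $2B$ that share an endpoint. Therefore

$$a_{2B}\le a_B\le2a_{2B}.\tag{12}$$

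Fix $t$, $h$, and $B\in\mathcal B\setminus\{1\}$, and let $b$ be the bin of $h$. Write $\eta=\eta_B$, $a=a_B$, $q=q_{G_t}$, $s_u=\widehat q_{B,b}(u)$, and $z_u=\varphi(s_u,h)$.

Every observation in bin $b$ satisfies $|\varphi(S_i,h)-Z_i|\le\operatorname{osc}(J_{B,b})$. The increasing map $\varphi(\cdot,h)$ commutes with empirical quantiles, and the bin has at least $n/B$ observations. Applying Eq. 10 to this bin, and also to the first bin with $h=0$, gives

$$z_u,\ \widehat q_{B,1}(u)\ \in\ [\,q(u-\eta)-a,\ q(u+\eta)+a\,]\qquad(\eta<u<1-\eta).\tag{13}$$

**Lemma 2.** *On $\Omega$, for all $t\in\mathcal T$, $s$, $h$, and $B\in\mathcal B$,*

$$V_B(s,h)-4a_B\le\widehat\varphi_t(s,h)\le U_B(s,h)+4a_B.\tag{14}$$

*In particular, $|\widehat\varphi_t-\varphi|\le5a_1$ everywhere. If $B\in\mathcal B\setminus\{1\}$ and a bounded closed interval $I$ has $G_t(I)>6\eta_B$, then*

$$|\widehat\varphi_t(g(z,h),h)-z|\le\Lambda^2(|I|+6a_B)\qquad\text{for all }z\in I,\ h\in[0,1].\tag{15}$$

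*Proof.* Let $B>1$ and $3\eta<u<1-3\eta$. By Eq. 13,

$$\widehat q_{B,1}(u-2\eta)-2a\le z_u\le\widehat q_{B,1}(u+2\eta)+2a.$$

By Eq. 3, $z_u-k(s_u-s)\le\varphi(s,h)\le z_u+k(s-s_u)$. Optimizing over $u$ gives

$$V_B-2a_B\le\varphi\le U_B+2a_B.\tag{16}$$

This also holds for $B=1$, because $|\varphi(s,h)-s|\le a_1$. Eqs. 12 and 16 imply $\widehat a_B\le4a_B$.

Suppose $\widehat\varphi_t(\cdot,h)$ is given by Eq. 5. The upper bound in Eq. 14 follows at once. For every $B''\in\mathcal B$,

$$U_{B''}+\widehat a_{B''}\ge V_B-\widehat a_{\min\{B,B''\}}+\widehat a_{B''}\ge V_B-\widehat a_B,$$

which gives the lower bound. If instead $h$ is in the first finest bin, then $|\widehat\varphi_t(s,h)-\varphi(s,h)|=|\varphi(s,0)-\varphi(s,h)|\le a_B$, and Eq. 14 follows from Eq. 16. Taking $B=1$ gives $|\widehat\varphi_t-\varphi|\le5a_1$.

For Eq. 15, use (Q2) to choose $u\in(3\eta,1-3\eta)$ such that $q$ maps $[u-3\eta,u+3\eta]$ into $I$. By Eq. 13, the points $z_u$ and $\widehat q_{B,1}(u\pm2\eta)$ are within distance $a$ of $I$. Hence

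$$|\widehat q_{B,1}(u\pm2\eta)-z_u|\le|I|+2a,\qquad|z-z_u|\le|I|+a.$$

Let $s=g(z,h)$. By Assumption 1, $k(s-s_u)-(z-z_u)$ is at most $(\Lambda^2-1)|z-z_u|$ if $s\ge s_u$. Otherwise it is at most $(1-\Lambda^{-2})|z-z_u|$, which is no larger. By symmetry, the same bound holds for $k(s_u-s)-(z_u-z)$. Using this $u$ in Eq. 4 shows that both $U_B(s,h)-z$ and $z-V_B(s,h)$ are at most

$$|I|+2a+(\Lambda^2-1)(|I|+a)=\Lambda^2|I|+(\Lambda^2+1)a.$$

Eq. 14 adds $4a$, and $\Lambda^2+5\le6\Lambda^2$. □

### A.4 Proof of Theorem 1

Work on $\Omega$. If $B\notin\mathcal B$, then $B\ge2$ and $\sqrt{Bv/n}\ge1/36$, so both right-hand sides exceed one. We may therefore assume $B\in\mathcal B$.

*Proof of (a).* Write $B=2^{j_*}$ and set

$$r_j=12\Lambda^2\,2^{j_*-j}a_B\qquad(0\le j\le j_*).$$

By Eq. 12, $r_j\ge12\Lambda^2a_{2^j}$. Call $t\in\mathcal T$ an *error time* if $Z_t\in\mathcal E_t(\tau)$. At an error time, some $h$ satisfies

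$$|Z_t-\tau|\le|\widehat\varphi_t(g(Z_t,h),h)-Z_t|.\tag{17}$$

By Lemma 2, this distance is at most $5a_1\le r_0$. Error times with $|Z_t-\tau|\le r_{j_*}$ are counted by the first term of Eq. 6. At every other error time, $Z_t$ lies in one of the shells

$$\mathcal S_j=\{z:r_j<|z-\tau|\le2r_j\},\qquad1\le j\le j_*.$$

Cover a nonempty shell $\mathcal S_j$ by $2\lceil2\Lambda^2\rceil\le6\Lambda^2$ closed intervals of length $r_j/(2\Lambda^2)$. Fix one such interval $I$, and let $t$ be the last error time with $Z_t\in I\cap\mathcal S_j$, if there is one. If $G_t(I)>6\eta_{2^j}$, Eqs. 15 and 17 would give

$$|Z_t-\tau|\le r_j/2+6\Lambda^2a_{2^j}\le r_j,$$

contradicting $Z_t\in\mathcal S_j$. So at most $6n\eta_{2^j}=36\sqrt{2^jvn}$ indices $i\in W_t$ have $Z_i\in I$.

Every element of $\mathcal T$ up to $t$ belongs to $W_t$ or to $\{t-m+1,\dots,t\}$. Since $m\le\sqrt{vn}$, at most $37\sqrt{2^jvn}$ error times have their score in $I\cap\mathcal S_j$. Summing over intervals and shells bounds the remaining error times by

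$$222\Lambda^2\sqrt{vn}\sum_{j=1}^{j_*}2^{j/2}=222(2+\sqrt2)\Lambda^2(\sqrt B-1)\sqrt{vn}\le760\Lambda^2(\sqrt B-1)\sqrt{vn}.$$

Dividing by $n$ proves Eq. 6. □

*Proof of (b).* For $B=1$, Lemma 2 gives $\mathcal E_t(\tau)\subseteq[\tau-5a_1,\tau+5a_1]$, which suffices. Let $B>1$, use the notation of Eq. 13, and put $s=g(z,h)$ for an arbitrary $h$.

Suppose $z>\tau$ and $G_t(z-a)-G_t(\tau+5a)>6\eta$. Choose $u$ with $G_t(\tau+5a)<u-3\eta$ and $u+3\eta<G_t(z-a)$. Then $z_u\le q(u+\eta)+a\le z$, so $k(s_u-s)\le0$. By Eqs. 13 and 14,

$$\widehat\varphi_t(s,h)\ge\widehat q_{B,1}(u-2\eta)-4a\ge q(u-3\eta)-5a>\tau.$$

Thus $z\notin\mathcal E_t(\tau)$.

Suppose next that $z\le\tau$ and $G_t(\tau-5a)-G_t(z+a)>6\eta$. Choose $u$ with $G_t(z+a)<u-3\eta$ and $u+3\eta<G_t(\tau-5a)$. Then $z_u\ge q(u-\eta)-a>z$, so $k(s-s_u)\le0$ and

$$\widehat\varphi_t(s,h)\le\widehat q_{B,1}(u+2\eta)+4a\le q(u+3\eta)+5a\le\tau.$$

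Again $z\notin\mathcal E_t(\tau)$. Since $F$ is $\bar f$-Lipschitz, every $z\in\mathcal E_t(\tau)$ therefore satisfies

$$|F(z)-F(\tau)|\le6\eta+6\bar fa+2\|G_t-F\|_\infty.$$

Because $F$ is continuous, the set of such $z$ has $F$-probability at most twice the right-hand side. This is Eq. 7. □

### A.5 Proof of Theorem 2

*Proof.* Apply Theorem 1 with $\alpha=1/n$ and $M=3n^{\kappa+1}$. Without feedback, take $\mathcal X=\{Z_1,\dots,Z_{3n}\}$. Otherwise take $\mathcal X=\{i/(n\bar f):i\in\mathbb Z,\ |i|\le n^{\kappa+1}\}$. In either case, the event $\Omega'=\Omega\cap\{\delta\le1/(n\bar f)\}$ has probability at least $1-4/n-3n\beta$.

We may assume $\psi<1/36$, since otherwise all claims are trivial. Define

$$B_*=\Big(\frac{(\bar fL)^2n}{p^{2\gamma}v}\Big)^{\frac1{2\gamma+1}},\qquad\text{so that}\qquad\bar fL(pB_*)^{-\gamma}=\sqrt{B_*v/n}=\psi.$$

Let $B$ be the largest element of $\{1,2,4,\dots\}$ not exceeding $\max\{B_*,1\}$. Then $B\in\mathcal B$, $B>B_*/2$, and $(\sqrt B-1)\sqrt{v/n}\le\psi$.

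If $B>1$, then $v<n/(1296B)$. Eq. 9 shows that the interior of every bin has $P_H$-probability at most $2/B$. Every bin therefore has length at most $2/(pB)$, and this is also true for $B=1$. On $\Omega'$,

$$\bar fa_B\le\bar fL\Big(\frac4{pB_*}\Big)^\gamma+2\bar f\delta\le4\psi+\frac2n.$$

Insert this deterministic bound in Eq. 6 and take expectations. The marginal density bound gives

$$\frac1n\sum_{t\in\mathcal T}\Pr(Z_t\in\mathcal E_t(\tau))\le24\Lambda^2\Big(4\psi+\frac2n\Big)+760\Lambda^2\psi+\frac4n+3n\beta.$$

Together with Eq. 2, this proves Eq. 8. Under stationarity all terms in the average are equal, because the same rule is applied to every window.

In the i.i.d. case there is no feedback, so $\delta=0$. The variable $Z_t$ is independent of $\mathcal D_t$; call its law $F$. By DKW, $\|G_t-F\|_\infty\le\sqrt{v/n}$ with probability at least $1-1/n$. Eqs. 2 and 7 then give, with probability at least $1-2/n$ and for all $\tau$,

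$$D_t(\tau)\le48\psi+72(\psi+\sqrt{v/n})+4\sqrt{v/n}\le120(\psi+\sqrt{v/n}).\qquad\square$$

### A.6 Proof of Theorem 3

Both constructions have $S=Z+\Delta(H)$ with $\Delta(0)=0$. For a fitted calibrator, let $\theta(h)=\inf\{s:\widehat\varphi(s,h)>0\}\in[-\infty,\infty]$. At difficulty $h$, an alarm is raised if $Z>\theta(h)-\Delta(h)$ and is not raised if $Z<\theta(h)-\Delta(h)$. At difficulty $0$, it is raised exactly when $Z>0$.

*Proof of (a).* We use the standard construction with many disjoint bumps. Divide time into blocks of length $m$, with a uniformly random phase. In each block, repeat one independently drawn pair $(Z,H)$. Here $Z\sim N(0,\sigma^2)$ with $\sigma=1/(\bar f\sqrt{2\pi})$. Independently, $H$ has density $p$ on $[0,1/2]$ and $2-p$ on $(1/2,1]$.

The stream is stationary. Placing the phase and all $Z_t$ in $\mathcal F_0$ verifies Assumption 2 with $\beta=0$ and no feedback. Also, $Z_t$ is independent of $\mathcal D_t$. Put

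$$Q=\Big(\frac{(\bar fL)^2np}{m\log n}\Big)^{\frac1{2\gamma+1}},\qquad K=\lceil140Q\rceil,\qquad A=L(4K)^{-\gamma}.$$

For large $n$, uniformly in $m\le\sqrt n$, we have $Q\ge n^{1/7}$ and $A\le\sigma$. Split $[0,1/2]$ into $K$ equal intervals $I_j$ with midpoints $x_j$, and let $\Delta_j(h)=L\operatorname{dist}(h,\mathbb R\setminus I_j)^\gamma$. These functions satisfy the Hölder condition, vanish at $0$, and have $\Delta_j(x_i)=A\,\mathbb I[i=j]$.

Let $P_j$ be the law of $\mathcal D_t$ under $\Delta_j$, and $P_0$ its law under $\Delta=0$. A window meets at most $3n/m$ blocks. Revealing the phase can only increase divergence, so

$$\mathrm{KL}(P_j\|P_0)\le\frac{3n}m\cdot\frac p{2K}\cdot\frac{A^2}{2\sigma^2}\le\frac{3\pi}2\Big(\frac QK\Big)^{2\gamma+1}\log n\le\frac{\log n}{28}\le\frac{\log K}4.$$

If $\max_i|\theta(x_i)-\Delta_j(x_i)|<A/2$, then $j$ is the unique index with $\theta(x_j)>A/2$. Since $K\ge16$, Fano's inequality shows that this maximum is at least $A/2$ with probability at least $1/2$, on average over $j$. On that event, comparison with $h=0$ gives

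$$D_t(0)\ge\Pr(0<Z<A/2)\ge\bar fA/4.$$

Averaging over $t$ and $j$ shows that some $\Delta_j$ has $n^{-1}\sum_t\mathbb ED_t(0)\ge\bar fA/8$. Finally, $K\le141Q$ and $v\le9m\log n$ give $\bar fA\ge\bar fLQ^{-\gamma}/564\ge\psi/1692$. □

*Proof of (b).* Let $R\ge\max\{2nL,1/(2\bar f)\}$. Divide time into blocks of length $2n$, with a uniformly random phase. Each block is independently *diffuse* or *concentrated*, with probability $1/2$ each. Given the blocks, the $Z_t$ are independent. They are uniform on $[-R,R]$ in diffuse blocks and on $[-1/(2\bar f),1/(2\bar f)]$ in concentrated blocks. This process is stationary with marginal density at most $\bar f$. Let the difficulties be i.i.d. uniform and independent of it, and consider $\Delta_\pm(h)=\pm Lh$.

Let $E$ be the event that a concentrated block begins in $\{n+1,\dots,n+\ell\}$ and the preceding block is diffuse. Then $\Pr(E)=\ell/(8n)$. Given $E$, all calibration observations come from the diffuse block. Their laws under the two signs are then within $nL/R\le1/2$ in total variation. Hence

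$$\Pr\nolimits_+(\theta(1)\le0\mid E)+\Pr\nolimits_-(\theta(1)>0\mid E)\ge1/2.$$

For one of the signs, $|\theta(1)-\Delta_\pm(1)|\ge L$ therefore has probability at least $1/4$ given $E$.

The alarm events at $h=0$ and $h=1$ are nested half-lines in $Z_{n+\ell}$. So the expected disparity is at least the probability that $Z_{n+\ell}$ lies strictly between $0$ and $\theta(1)-\Delta_\pm(1)$. Given $E$ and the calibration data, $Z_{n+\ell}$ is uniform on $[-1/(2\bar f),1/(2\bar f)]$. That probability is thus at least $\frac{\ell}{8n}\cdot\frac14\cdot\min\{1/2,\bar fL\}$. □

## B LIMITATIONS AND FUTURE WORK

Our results control disparity and agreement with the oracle decision. They do not set the common false-positive level. They also rely on exogenous support difficulty, which can fail when one slowly changing regime drives both the difficulty and the support-free score. The method needs upper bounds on $m$ and $\Lambda$, and we do not claim that the factor $\Lambda^2$ or the term $3n\beta$ is optimal. The numerical constants are conservative, and we report no experiments. Sharper constants, multivariate support difficulty, and smoothness beyond $\gamma=1$ remain open.
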